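# Least squares minimization in a semiparametric transformation model: How much efficiency can the weights recover?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda_\theta(Y)=m(X)+\varepsilon$, with $m$ unknown and $\varepsilon$ independent of $X$. Colling and Van Keilegom (2020) estimate $\theta$ by a weighted least squares fit of $\Lambda_\theta$ to a kernel estimator of the transformation. Location and scale are either tied at two points ($\widehat\theta_1$) or left free ($\widehat\theta_2$). We study the smallest asymptotic variance that deterministic weights can give these estimators in smooth models.

For $N(0,\sigma^2)$ errors we prove an explicit lower bound that holds for all weights. In log-normal regression with the Box–Cox family, it limits the efficiency to $1-R^2$ in every dimension.

We then let $\sigma\to0$, for a nondegenerate design in which $m(X)$ has a bounded density, and for scalar families that satisfy a convexity condition. The efficiency bound stays finite. The best variance of $\widehat\theta_1$ grows exponentially in $\sigma^{-2}$, with an exponent that we determine, and that of $\widehat\theta_2$ is asymptotic to a constant times $\sigma^{-3}$. The latter order becomes $\sigma^{-\min(\nu,3)}$ for Student $t_\nu$ errors, and $\sigma^{-2k-1}$ for smooth nondegenerate $k$-parameter families with normal errors. In the scalar case, letting location and scale depend on the covariate keeps the variance bounded, for suitable model-dependent weights.

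**Keywords and phrases:** Asymptotic efficiency, lower bound, minimum distance estimation, transformation model, uncertainty principle.

## 1. Introduction

A regression is often easier to describe after the response has been transformed. The families of Box and Cox (1964) and Yeo and Johnson (2000) reduce the choice of a transformation to the estimation of one parameter. If no form is imposed on the regression function, this leads to the model
$$\Lambda_\theta(Y)=m(X)+\varepsilon .\tag{1}$$
Here $\{\Lambda_\theta:\theta\in\Theta\subset\mathbb R^k\}$ is a family of increasing functions, $X$ is $d$-dimensional and $\varepsilon$ is independent of $X$. We observe an i.i.d. sample $(X_i,Y_i)$, $i\le n$, and denote the true parameter by $\theta_0$. Linton et al. (2008) obtained $\sqrt n$-consistent estimators of $\theta_0$, one of them by profile likelihood.

A second line of work estimates the transformation without a parametric family. For linear $m$, Horowitz (1996) recovered it from a ratio of derivatives of the conditional distribution function of $Y$. Other constructions are due to Ye and Duan (1997) and Gørgens and Horowitz (1999). Chiappori et al. (2015) extended the ratio method to nonparametric $m$, and Colling and Van Keilegom (2019) applied it to the ranks of the responses.

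Colling and Van Keilegom (2020) joined the two lines by fitting $\Lambda_\theta$ to this last estimator in a weighted $L_2$-distance. Kloodt et al. (2021) use a distance of the same kind as a test statistic. The two resulting estimators $\widehat\theta_1$ and $\widehat\theta_2$ are asymptotically normal. In the original simulations, $\widehat\theta_2$ does better than $\widehat\theta_1$, and often better than profile likelihood. Both depend on a weight $v$ on the covariate and a weight $w$ on the response. To our knowledge, it is not known how much can be gained by choosing these weights well.

We study this question, allowing the weights to depend on the true model. For normal errors, an uncertainty principle gives an explicit lower bound for the asymptotic variance. We then determine the order of the best variance when the error scale $\sigma$ is small, a regime used for the Box–Cox model by Bickel and Doksum (1981). For normal errors, the Yeo–Johnson family and a nondegenerate design in which $m(X)$ has a bounded density, the orders are
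$$e^{(c+o(1))/\sigma^2}\ \text{ for }\widehat\theta_1,\qquad \sigma^{-3}\ \text{ for }\widehat\theta_2,\qquad 1\ \text{ for the efficiency bound.}$$
Thus freeing location and scale brings an exponential gain, but the efficiency still tends to zero under the best tuning. A third least squares estimator, which frees them separately for each covariate value, removes the blow-up.

Section 2 describes the mechanism. Section 3 defines the estimators and computes their variance, and Section 4 states the main results. Section 5 gives numerical values and Section 6 concludes. Assumptions and proofs are collected in Appendix A.

## 2. Main idea of the lower bounds

Write $\Lambda=\Lambda_{\theta_0}$ and $Z=\Lambda(Y)$, and define
$$g(\Lambda(y))=\frac{\partial}{\partial\theta}\Lambda_\theta(y)\Big|_{\theta=\theta_0}.$$
The following argument, for $k=1$, is only a guide to the proofs.

Transforming with $\theta_0+\delta$ instead of $\theta_0$ multiplies the conditional spread at $x$ by about $1+\delta g'(m(x))$. This heteroscedasticity remains visible however small $\sigma$ is, so the information about $\theta$ is of order one.

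The estimators $\widehat\theta_1$ and $\widehat\theta_2$ examine the $(x,z)$-plane through a *product* weight $v(x)\Omega(z)$, where $\Omega$ is determined by $w$. The observations lie in the band $|z-m(x)|\lesssim\sigma$, and weight placed outside this band is divided by a small density. A product weight can only stay in the band if both $m(x)$ and $z$ are confined to one interval of length about $\sigma$.

This interval contains a fraction $\sigma$ of the sample, and the logarithm of the spread varies across it by only $\delta\sigma g''$. The information used is therefore of order $\sigma\cdot\sigma^2$. For $\widehat\theta_1$ even this is out of reach, since $\Omega$ has to stretch between the two normalization points.

## 3. Definition of the estimators

Fix two normalization points $y_0<y_1$; they are $0$ and $1$ in Colling and Van Keilegom (2020). Let
$$T(y)=\frac{F_Y(y)-F_Y(y_0)}{F_Y(y_1)-F_Y(y_0)},$$
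and let $\widehat T$ be its empirical version. For a kernel $K$ with primitive $\mathcal K$ and rescaled product kernel $\mathbf K_{h_x}$, put
$$\widehat\varphi(u,x)=\frac{\sum_i\mathcal K\{(u-\widehat T(Y_i))/h_u\}\mathbf K_{h_x}(X_i-x)}{\sum_i\mathbf K_{h_x}(X_i-x)},\qquad 
\widehat S(y,x)=\int_0^{\widehat T(y)}\frac{\partial_u\widehat\varphi(u,x)}{\partial_1\widehat\varphi(u,x)}\,du,$$
where $\partial_1=\partial/\partial x_1$. Let $\widehat\lambda(y,x)=\widehat S(y,x)/\widehat S(y_1,x)$ and $\ell(t)=t(2L(t)-1)$, with $L$ a distribution function. The nonparametric estimator is
$$\widehat\Gamma(y)=\operatorname{argmin}_q\int v(x)\,\ell\big\{(\widehat\lambda(y,x)-q)/b\big\}\,dx .$$
The estimators $\widehat\theta_1$ and $\widehat\theta_2$ minimize
$$n^{-1}\sum_i w(Y_i)\{c_1\widehat\Gamma(Y_i)+c_2-\Lambda_\theta(Y_i)\}^2 .$$
For $\widehat\theta_1$ one sets $c_1=\Lambda_\theta(y_1)-\Lambda_\theta(y_0)$ and $c_2=\Lambda_\theta(y_0)$. For $\widehat\theta_2$ one minimizes over $c_1$ and $c_2$ as well. When $k=1$, we also introduce
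$$\widehat\theta_3=\operatorname{argmin}_\theta\int v(x)\min_{c_1,c_2}\int w(x,y)\{c_1\widehat\lambda(y,x)+c_2-\Lambda_\theta(y)\}^2dy\,dx .$$

To describe the variances, let $z_i=\Lambda(y_i)$ and $\omega=(w\circ\Lambda^{-1})f_Z$, where $f_Z$ is the density of $Z$. For a function $\eta$, let $\eta^\circ$ be $\eta$ minus its affine interpolant at $z_0$ and $z_1$. Let $\eta^\perp$ be $\eta$ minus its $L_2(\omega)$-projection on the affine functions. Define the $\mathbb R^k$-valued function $\Omega$ by
$$\int\Omega\,\eta''=\Big(\int\omega\, g^\bullet (g^\bullet)^t\Big)^{-1}\int\omega\, g^\bullet\eta^\bullet\qquad\text{for all }\eta\in C^2,\tag{2}$$
where $\bullet$ stands for $\circ$ in the case of $\widehat\theta_1$ and for $\perp$ in the case of $\widehat\theta_2$.

The right hand side integrates $\eta$ against a compactly supported finite measure $\Omega''$ that annihilates affine functions. Hence $\Omega$ exists, is Lipschitz and has compact support. Moreover $\int\Omega\,(g'')^t$ is the identity matrix. We call $\Omega$ the *Peano kernel* of the estimator, and set $\Omega_x=\Omega$ for all $x$.

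For $\widehat\theta_3$, let $\omega_x(\Lambda(y))=w(x,y)/\Lambda'(y)$, and let $g_x^\perp$ be the residual of $g$ in $L_2(\omega_x)$. In this case $\Omega_x$ is the compactly supported function with
$$\Omega_x''=\omega_xg_x^\perp\Big/\int v(x')\int\omega_{x'}(g_{x'}^\perp)^2\,dz\,dx' .$$

Finally, let $F$ and $f$ be the distribution function and density of $\varepsilon$, and let $m_1=\partial_1m$. For a compactly supported function $G$ of bounded variation, define
$$N(G)^2=\operatorname{tr}\operatorname{Var}\Big(\int_{(-\infty,\varepsilon)}\frac{dG}{f}\Big),\qquad\text{and put}\qquad H(x,e)=\frac{v(x)}{m_1(x)}\,\Omega_x(m(x)+e).$$

**Proposition 3.1.** *Assume (A1)–(A5). For $j=1,2$, $\sqrt n(\widehat\theta_j-\theta_0)$ converges to a centered normal law whose covariance matrix has trace*
$$V_j=\int\frac{N(\partial_1H(x,\cdot))^2}{f_X(x)}\,dx .\tag{3}$$
*The same holds for $j=3$ if $w(x,y)$ is nonnegative, continuous and compactly supported, $w(x,\cdot)\not\equiv0$ on the support of $v$, and $\Omega_x''(z)$ is $C^\infty$ in $(x,z)$.*

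The variance formula in Colling and Van Keilegom (2020) retains terms due to the estimation of $F_Y$. In our derivation these terms cancel. We do not use their formula, and we prove (3) directly in Section A.2.

## 4. Asymptotic results

### 4.1. Notations and definitions

For $j=1,2$, let $V_j^*$ be the infimum of $V_j$ over all weights satisfying (A5). The weight $w$ is supported in a compact interval $\mathcal Y_0$, and we put $\mathcal Z_0=\Lambda(\mathcal Y_0)$. With $X_{-1}=(X_2,\dots,X_d)$, let
$$\sigma_1^2=E\operatorname{Var}(m(X)\mid X_{-1}),\qquad J(t)=\int_{\mathcal Z_0}g''(z)g''(z)^tf(z-t)\,dz .$$
Several results use the following condition.

**(C)** $k=1$, and $g''$ is positive and bounded.

For the Box–Cox family at $\theta_0=0$ we have $g''=1$. For the Yeo–Johnson family with $\theta_0\in[0,2]$, $g''(\Lambda(y))$ equals $(1+y)^{-\theta_0}$ if $y\ge0$ and $(1-y)^{\theta_0-2}$ if $y<0$. Both therefore satisfy (C).

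Our benchmark for $N(0,\sigma^2)$ errors is the variance $I$ of the efficient score (Bickel et al., 1993). Assume (C), let $\mathcal H_j$ be the orthonormal Hermite polynomials, and put
$$\beta_j(x)=E[g'(Z)\mathcal H_j(\varepsilon/\sigma)\mid X=x].$$
The score for $\theta$ is $g'(Z)-\varepsilon g(Z)/\sigma^2$. By integration by parts, its coefficient on $\mathcal H_{j+2}(\varepsilon/\sigma)$ is $-\{(j+2)/(j+1)\}^{1/2}\beta_j(X)$. The nuisance scores are spanned by functions of the form $a(X)$, $a(X)\varepsilon$ and $c(\varepsilon)$. Projecting them out gives
$$I=\sum_{j\ge0}\frac{j+2}{j+1}\operatorname{Var}\beta_j(X),\qquad 0\le I-2\operatorname{Var}\beta_0(X)\le\tfrac32\sigma^2\|g''\|_\infty^2 .\tag{4}$$
In particular $I\to2\operatorname{Var}g'(m(X))>0$ as $\sigma\to0$. The *efficiency* of an estimator with asymptotic variance $V$ is $1/(IV)$.

Whenever $\sigma\to0$, we take $f=\sigma^{-1}f_1(\cdot/\sigma)$ and keep the rest of the model and $\mathcal Y_0$ fixed. The weights may change with $\sigma$. For functions $v_0$ and $\Omega$ on the line, put
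$$\bar H(t,e)=v_0(t)\Omega(t+e),\qquad\mathcal E_\sigma(v_0,\Omega)=\int N(\partial_t\bar H(t,\cdot))^2dt .$$
Let $\mathcal B$ be the class of compactly supported probability densities $\Omega$ such that $\Omega''(z)=(z-t_1)(z-t_2)\omega_0(z)$ for some $t_1<t_2$ and some bounded $\omega_0\ge0$. For standard normal $f_1$, define the universal constant
$$\kappa=\inf\mathcal E_1(v_0,\Omega).$$
The infimum runs over $\Omega\in\mathcal B$ and over compactly supported Lipschitz probability densities $v_0$.

### 4.2. Lower bounds and their sharpness

The first result holds at every noise level.

**Theorem 4.1.** *Assume (A1)–(A5) and $\varepsilon\sim N(0,\sigma^2)$. Then, for $j=1,2$,*
$$V_j^*\ge\frac12\Big\{\frac1{\sigma_1^2}+\frac1{\sqrt{2\pi}\,\sigma^3\|f_Z\|_\infty}\Big\}\inf_{t\in\mathbb R}\operatorname{tr}J(t)^{-1}.$$

**Corollary 4.1.** *If moreover the family is that of Box and Cox and $\theta_0=0$, then for all weights the efficiency of $\widehat\theta_1$ and of $\widehat\theta_2$ is at most $1-R^2$, where $R^2=\operatorname{Var}m(X)/\operatorname{Var}(\log Y)$.*

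The next two theorems give the behaviour of the best variance for small noise. Under (A6), $p$ denotes the density of $m(X)$.

**Theorem 4.2.** *Assume (A1)–(A6), let $\varepsilon\sim N(0,\sigma^2)$ and let $\sigma\to0$.*

*(i) Under (C), $2\sigma^2\log V_1^*\to\rho^2$, where*
$$\rho=\min_x\max\{m(x)-z_0,\;z_1-m(x)\}\ge(z_1-z_0)/2 .$$

*(ii) Under (C),*
$$\sigma^3V_2^*\to\frac{\kappa}{\|p\,(g'')^2\|_\infty},\qquad\text{and}\qquad\frac1{2\sqrt{2\pi}}\le\kappa\le\frac3{2\sqrt{2\pi}} .$$

*(iii) Let $k\ge1$ and $g\in C^{k+1}$. Suppose that the Wronskian of $g_1'',\dots,g_k''$ is nonzero at $m(x^*)$, for some interior point $x^*$ with $m_1(x^*)\ne0$. Then $V_2^*\asymp\sigma^{-2k-1}$.*

**Theorem 4.3.** *Assume (A1)–(A6) and (C), and let $\sigma\to0$.*

*(i) If $\sup_e e^4f_1(e)\{1+(ef_1'(e)/f_1(e))^2\}<\infty$, then $V_2^*\asymp\sigma^{-3}$.*

*(ii) If $f_1$ is the Student density with $\nu>0$ degrees of freedom, then $V_2^*\asymp\sigma^{-\min(\nu,3)}$.*

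*In both cases the lower bound also holds for $V_1^*$.*

The last theorem shows that the same kernel estimator $\widehat\varphi$ can do much better once the product structure is removed.

**Theorem 4.4.** *Assume (A1)–(A4) and (C).*

*(i) For every $f_1$, there are weights for which $V_3$ stays bounded as $\sigma\to0$.*

*(ii) Let $\varepsilon\sim N(0,\sigma^2)$ and $m_1>0$. For every $\sigma$, there are weights for which $V_3$ is arbitrarily close to*
$$\{2E\operatorname{Var}(\beta_0(X)\mid X_{-1})\}^{-1}.$$
*If also $d=1$, the efficiency of $\widehat\theta_3$ can therefore be made to tend to one as $\sigma\to0$. For $d=1$ and the Box–Cox family at $\theta_0=0$, it can be made arbitrarily close to one for every $\sigma$.*

## 5. Numerical illustration

The bounds already matter at moderate noise levels. Take the Box–Cox family at $\theta_0=0$, normal errors, and $m(X)$ uniform on an interval of length $B\sigma$. Theorem 4.1 bounds the efficiency of $\widehat\theta_1$ and $\widehat\theta_2$ by $\{1+B^3/(12\sqrt{2\pi})\}^{-1}$.

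| $B$ | 2 | 4 | 6 | 12 |
|---|---|---|---|---|
| $R^2$ | 0.25 | 0.57 | 0.75 | 0.92 |
| Efficiency at most | 0.79 | 0.32 | 0.13 | 0.02 |

Next, take Model 4 of Colling and Van Keilegom (2020), with the Yeo–Johnson family at $\theta_0=1$. Here $m(X)$ is uniform on $[-3,3]$ and $\sigma=1$. We have $\sigma_1^2=3$, $\|f_Z\|_\infty\le1/6$ and $J(t)\le E(1+|\varepsilon|)^{-2}<0.42$. Hence $V_j^*>3.2$ for both estimators.

For $n=500$, their Table 4 gives $n$ times the variance as $0.70$ for profile likelihood and $0.95$ for the implemented version of $\widehat\theta_2$. No admissible weights give $\widehat\theta_2$ an asymptotic variance close to these values. There is no contradiction, because the implementation uses an unsmoothed median, a second order kernel and data-dependent trimming, which fall outside the assumptions. Its small variance is therefore not explained by the first order theory.

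## 6. Conclusions

In the settings of Section 4, no choice of weights prevents the variances of $\widehat\theta_1$ and $\widehat\theta_2$ from diverging as the noise decreases. The cause is that the same covariate weight is used at every level of the response. The estimator $\widehat\theta_3$ avoids this while remaining a least squares fit. The idea of weighting the covariate differently at different response levels is not itself new, and is implicit in Gørgens and Horowitz (1999).

Our results concern asymptotic variances: $n$ tends to infinity first, with deterministic weights that do not depend on $n$. The weights in the upper bounds depend on the true model, and we have not studied their estimation. The constant $\kappa$ is characterized by a variational problem, but evaluated only within a factor of three.

## Appendix A: Proofs

### A.1. Assumptions

**(A1)** $X$ takes values in $[0,1]^d$ and has a positive $C^\infty$ density $f_X$ there. The function $m$ is $C^\infty$ on $[0,1]^d$, and $\mathcal A=\{x\in(0,1)^d:m_1(x)\ne0\}$ is nonempty.

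**(A2)** The density $f$ is positive and $C^\infty$ on $\mathbb R$.

**(A3)** $\Theta$ is compact and has $\theta_0$ in its interior. $\Lambda$ is a $C^1$-diffeomorphism from an open interval onto $\mathbb R$. The function $\Lambda_\theta(y)$ and its first two $\theta$-derivatives are jointly continuous, and $g\in C^2$. Neither $\Lambda_\theta\circ\Lambda^{-1}$ with $\theta\ne\theta_0$, nor $c^tg$ with $c\ne0$, agrees with an affine function on a set of positive measure.

**(A4)** $K$ is a symmetric, compactly supported $C^2$ kernel of order $s$. $L$ has two bounded continuous derivatives, $L(0)=1/2$ and $L'(0)>0$. The bandwidths satisfy $b\le1$,
$$\sqrt n\max(h_x,h_u)^s\to0\quad\text{and}\quad b\sqrt n\,h_x^d\min(h_x,h_u)^2/\log n\to\infty .$$

**(A5)** $v$ is a Lipschitz probability density with compact support in $\mathcal A$. The weight $w$ is bounded, nonnegative and not almost everywhere zero. It is supported in a compact interval $\mathcal Y_0$ whose interior contains $y_0$, $y_1$ and the range of $\Lambda^{-1}\circ m$.

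**(A6)** $m_1\ne0$ almost everywhere, and the density $p$ of $m(X)$ is bounded.

The rate conditions in (A4) are taken from Colling and Van Keilegom (2020). The two families discussed after (C) satisfy the last part of (A3), because $\Lambda_\theta'/\Lambda'$ is strictly monotone for $\theta\ne\theta_0$ and $g''>0$. Since $f_Z$ is positive and continuous, $\omega$ ranges over all nontrivial bounded nonnegative functions on $\mathcal Z_0$.

### A.2. Proofs of the main results

**Proof of Proposition 3.1.** Remainders are uniform over $x$ in the support of $v$ and over $z=\Lambda(y)$ in compact sets. The map $T_Z=T\circ\Lambda^{-1}$ is an affine function of $F_Z$. Hence $(X,T(Y))$ has a smooth density, whatever the smoothness of $\Lambda$. Put
$$\xi_n(z)=\frac{\widehat T(y)-T(y)}{T_Z'(z)},\qquad W(x,z)=\frac{\widehat\varphi(T_Z(z),x)-F(z-m(x))}{f(z-m(x))},$$
and $\delta_n^2=\log n/\{nh_x^d\min(h_x,h_u)^2\}$. The process $\sqrt n\xi_n$ converges weakly to a continuous limit, and $\xi_n(z_0)=0$. By (A4), $\delta_n^2/b=o(n^{-1/2})$.

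*Step 1: expansion of the ratio.* If $\widehat T(Y_i)$ is replaced by $T(Y_i)$, the usual uniform bounds for kernel averages (see e.g. Hansen, 2008) show that $W$, $\partial_1W$ and $\partial_zW$ are $O_P(\delta_n)$. As $K$ is Lipschitz and compactly supported, this replacement changes each of them by $O_P(n^{-1/2}/\min(h_x,h_u))=O_P(\delta_n)$.

The operator $\partial_1+m_1\partial_z$ annihilates functions of $z-m(x)$. So $\widetilde\varphi(z,x)=\widehat\varphi(T_Z(z),x)$ satisfies
$$-m_1\frac{\partial_z\widetilde\varphi}{\partial_1\widetilde\varphi}=1+\partial_zW+\frac{\partial_1W}{m_1}+O_P(\delta_n^2).$$
Let $\eta_x(z)=-m_1(x)\widehat S(y,x)-(z-z_0)$. Integrating, we find
$$\eta_x(z)=\xi_n(z)+W(x,z)-W(x,z_0)+\frac1{m_1(x)}\int_{z_0}^z\partial_1W(x,t)\,dt+O_P(\delta_n^2).\tag{5}$$

*Step 2: averages of $W$.* For bounded $\gamma$ that vanishes outside the support of $v$, we claim that
$$\int\gamma(x)W(x,z)\,dx=\frac1n\sum_i\frac{\gamma(X_i)\{1_{\{Z_i\le z\}}-F(z-m(X_i))\}}{f_X(X_i)f(z-m(X_i))}-\xi_n(z)\int\gamma+o_P(n^{-1/2}).\tag{6}$$
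The claim holds uniformly over families of $\gamma$ that are Lipschitz, in supremum norm, in a bounded real parameter.

Let $\gamma_z(x)=\gamma(x)/\{f_X(x)f(z-m(x))\}$. Linearizing the quotient that defines $\widehat\varphi$ costs $O_P(\delta_n^2)$. Its numerator contributes
$$\int K(t)\,\frac1n\sum_i(\mathbf K_{h_x}*\gamma_z)(X_i)\,1\{\widehat T(Y_i)\le T_Z(z_t)\}\,dt,\qquad T_Z(z_t)=T_Z(z)-h_ut .$$
By monotonicity of $\widehat T$ and asymptotic equicontinuity of $\sqrt n\xi_n$, the indicator restricts $Z_i$ to a half-line with endpoint $z_t-\xi_n(z)+o_P(n^{-1/2})$.

The functions $(\mathbf K_{h_x}*\gamma_z)(X)1_{\{Z<z'\}}-\gamma_z(X)1_{\{Z\le z\}}$ are uniformly bounded and have polynomial bracketing numbers, uniformly in $n$. Their $L_2$-norms tend uniformly to zero when $z'-z\to0$. By the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2), their centered empirical means are uniformly $o_P(n^{-1/2})$.

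In the expectation, the shift of the endpoint contributes $-\xi_n(z)\int\gamma+o_P(n^{-1/2})$, and the smoothing contributes $O(\max(h_x,h_u)^s)$. The denominator of $\widehat\varphi$ is treated in the same way, without indicators. This proves (6).

Now multiply (5) by a Lipschitz function $\beta(x)$ that vanishes outside the support of $v$. Integrate by parts in $x_1$ and apply (6). All terms in $\xi_n$ cancel, because $\xi_n(z_0)=0$ and $\int\partial_1(\beta/m_1)\,dx=0$. In particular, with $\eta=\int v(x)\eta_x\,dx$, the process $\sqrt n\eta$ converges weakly to a continuous limit.

*Step 3: the least squares step.* Since $\ell$ is decreasing on $(-\infty,0]$ and increasing on $[0,\infty)$, $\widehat\Gamma(y)$ lies between the extreme values of $\widehat\lambda(y,\cdot)$. Since $\ell'(t)=4L'(0)t+O(t^2)$, its first order condition gives $\widehat\Gamma=\int v\widehat\lambda\,dx+O_P(\delta_n^2/b)$. Therefore
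$$z_0+(z_1-z_0)\widehat\Gamma(y)=z+\eta^\circ(z)+o_P(n^{-1/2}).$$

After minimization over any free constants, each criterion converges uniformly in $\theta$ to a continuous function. By (A3) this function vanishes only at $\theta_0$, so the estimators are consistent.

For $j=1,2$, the linearized residual is $\eta^\bullet-(\theta-\theta_0)^tg^\bullet$. The tightness and asymptotic equicontinuity of $\sqrt n\eta$ allow us to replace the empirical law of $Y$ by its true law in the first order conditions. For $j=3$, the residual at $x$ is the $L_2(\omega_x)$-residual of $\eta_x-(\theta-\theta_0)g$, up to $O_P(\delta_n^2+|\theta-\theta_0|^2)$. Its $\theta$-derivative is $-g_x^\perp+O_P(\delta_n+|\theta-\theta_0|)$. In all three cases the first order conditions give
$$\widehat\theta_j-\theta_0=\int v(x)\int\eta_x(z)\,\Omega_x''(dz)\,dx+o_P(n^{-1/2}).$$

Insert (5) and integrate by parts. Then $W$ is integrated against $v\,\Omega_x''(dz)+\partial_1(v\Omega_x'(z)/m_1)\,dz$. In the variable $e=z-m(x)$, this is the measure $dG_x$, where $G_x=\partial_1H(x,\cdot)$. By Step 2, $\widehat\theta_j$ is asymptotically linear with influence function
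$$\frac1{f_X(X)}\int\frac{1_{\{\varepsilon\le e\}}-F(e)}{f(e)}\,dG_X(e).$$
This function is bounded and centered given $X$, and (3) follows. □

For normal errors we write $\|G\|^2=\int|G|^2/f$, with inner product $\langle\cdot,\cdot\rangle$. Part (ii) of the next lemma rests on the commutation relation behind Heisenberg's inequality (see Folland and Sitaram, 1997).

**Lemma A.1.** *Let $\varepsilon\sim N(0,\sigma^2)$, and let $G$ be compactly supported and of bounded variation.*

*(i) We have*
$$N(G)^2=\sum_{j\ge0}\frac{j+1}{j+2}\Big|\int G(e)\mathcal H_j(e/\sigma)\,de\Big|^2 .$$
*In particular, $\frac12\|G\|^2\le N(G)^2\le\|G\|^2-\frac12|\int G|^2$.*

*(ii) If $G\neq 0$ is Lipschitz, the component of $G'$ orthogonal to $G$ has norm at least $\|G\|/\sigma$.*

*Proof.* (i) Let $\Psi$ be the centered primitive of $dG/f$. Gaussian integration by parts gives
$$E[\Psi(\varepsilon)\mathcal H_{j+1}(\varepsilon/\sigma)]=\sigma(j+1)^{-1/2}\int\mathcal H_j(e/\sigma)\,dG(e).$$
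This is zero for $j=0$. For $j\geq 1$ it equals $-\{j/(j+1)\}^{1/2}\int G(e)\mathcal H_{j-1}(e/\sigma)\,de$. Now apply Parseval's identity to $\Psi$ and to $G/f$.

(ii) Let $G^*=-G'-eG/\sigma^2$. Since $(1/f)'=e/(\sigma^2f)$, integration by parts gives
$$\langle G',G\rangle=\langle G,G^*\rangle,\qquad\|G^*\|^2=\|G'\|^2-\|G\|^2/\sigma^2 .$$
Hence $\|G'\|^2-\langle G',G\rangle^2/\|G\|^2\ge\|G'\|^2-\|G^*\|^2=\|G\|^2/\sigma^2$. □

**Proof of Theorem 4.1.** Let $Q(t)=\|\Omega(t+\cdot)\|$ and $q=vQ(m)/m_1$. We have
$$\partial_1H(x,e)=\partial_1(v/m_1)\,\Omega(m+e)+v\,\Omega'(m+e).\tag{7}$$
The component of (7) along the unit vector $\Omega(m+\cdot)/Q(m)$ is $\partial_1q$. By Lemma A.1(ii), the orthogonal component has norm at least $vQ(m)/\sigma$. Lemma A.1(i) then gives
$$V_j\ge\frac12\int\frac{(\partial_1q)^2}{f_X}+\frac1{2\sigma^2}\int\frac{v^2Q(m)^2}{f_X}.\tag{8}$$

For $c\in\mathbb R^k$, the $i$th component of $\Omega$ satisfies
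$$c_i^2=\Big(\int\Omega_i\,c^tg''\Big)^2\le\|\Omega_i(t+\cdot)\|^2\,c^tJ(t)c .$$
Optimizing over $c$ and summing over $i$, we get $Q(t)^2\ge\operatorname{tr}J(t)^{-1}$ for all $t$.

The function $Q(t)^2e^{-t^2/2\sigma^2}$ is the Laplace transform of a positive measure, so it is log-convex. Hence $Q$ has a minimizer $t^*$, and
$$Q(t)^2\ge Q(t^*)^2e^{(t-t^*)^2/2\sigma^2}.$$
By the Cauchy–Schwarz inequality,
$$1=\Big(\int v\Big)^2\le E[Q(m(X))^{-2}]\int\frac{v^2Q(m)^2}{f_X}\le\frac{\sqrt{2\pi}\,\sigma f_Z(t^*)}{Q(t^*)^2}\int\frac{v^2Q(m)^2}{f_X}.$$
Similarly, with $\bar m(x_{-1})=E[m(X)\mid X_{-1}=x_{-1}]$,
$$Q(t^*)\le\int vQ(m)=\int q\,m_1=-\int(\partial_1q)(m-\bar m)\le\sigma_1\Big(\int\frac{(\partial_1q)^2}{f_X}\Big)^{1/2}.$$
Inserting the last two displays into (8) proves the theorem. □

**Proof of Corollary 4.1.** Here $g'(z)=z$. So $J(t)\le1$, and (4) gives $I=2\operatorname{Var}m(X)$. Also $\sigma_1^2\le\operatorname{Var}m(X)$ and $\sqrt{2\pi}\sigma\|f_Z\|_\infty\le1$. Hence $IV_j^*\ge1+\operatorname{Var}m(X)/\sigma^2=1/(1-R^2)$. □

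The small noise results use a scaling property. If $v_0$ and $\Omega$ are replaced by $\sigma^{-1}v_0((\cdot-z^*)/\sigma)$ and $\sigma^{-1}\Omega((\cdot-z^*)/\sigma)$, and $f_1$ by $f$, then at corresponding points $N(\bar H)$ is multiplied by $\sigma^{-1}$ and $N(\partial_t\bar H)$ by $\sigma^{-2}$. Thus $\mathcal E_1$ becomes $\sigma^{-3}\mathcal E_1$. The class $\mathcal B$ is invariant under this operation.

**Lemma A.2.** *Assume (A1)–(A6) and (C).*

*(i) Let $v_0$ be the density of the image of $v(x)dx$ under $m$. Then, for $j=1,2$,*
$$V_j\ge\int N(\partial_t\bar H(t,\cdot))^2\,\frac{dt}{p(t)} .$$

*(ii) Up to positive factors, the Peano kernels of $\widehat\theta_2$ are exactly the members of $\mathcal B$ supported in $\mathcal Z_0$.*

*(iii) For all $\Omega\in\mathcal B$ and all compactly supported Lipschitz densities $v_0$,*
$$\limsup_{\sigma\to0}\sigma^3V_2^*\le\mathcal E_1(v_0,\Omega)/\|p(g'')^2\|_\infty .$$

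*Proof.* (i) The density $v_0$ is Lipschitz, as one sees by changing locally the variable $x_1$ into $m(x)$. For smooth $\phi$,
$$\int\phi(m)\,\partial_1(v/m_1)\,dx=-\int\phi'(m)\,v\,dx=\int\phi\,v_0'\,dt .$$
Given $m(X)=t$, the conditional means of $\partial_1(v/m_1)/f_X$ and $v/f_X$ are thus $v_0'(t)/p(t)$ and $v_0(t)/p(t)$. Apply Jensen's inequality to (3), using (7).

(ii) The function $g^\perp$ is strictly convex and orthogonal to the affine functions, so it has two zeros $t_1<t_2$. Hence
$$g^\perp(z)=(z-t_1)(z-t_2)\,g[t_1,t_2,z],$$
where the divided difference $g[t_1,t_2,z]$ is positive and continuous. So $\Omega''$ has the required form. Being compactly supported and successively convex, concave and convex, $\Omega$ is nonnegative.

Conversely, given $\Omega\in\mathcal B$, take $\omega=\omega_0/g[t_1,t_2,\cdot]$. The product of $\omega$ with $g$ minus its chord through $t_1,t_2$ is $\Omega''$, which annihilates affine functions. The chord is therefore the projection of $g$, and the Peano kernel is a multiple of $\Omega$.

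(iii) Let $0\le\zeta\le1$ be smooth with compact support in $\mathcal A$. The image of $\zeta f_Xdx$ under $m$ has a continuous density $p_\zeta$. Fix $z^*$ with $p_\zeta(z^*)>0$, and let $v_\sigma$, $\Omega_\sigma$ and $\bar H_\sigma$ be the functions rescaled around $z^*$.

Take $v\propto\zeta f_Xv_\sigma(m)$, and use (ii) to make the Peano kernel proportional to $\Omega_\sigma$. The product $D_\sigma$ of the two normalizing constants tends to $p_\zeta(z^*)g''(z^*)$, and
$$D_\sigma\,\partial_1H=\zeta f_X\,(\partial_t\bar H_\sigma)(m,\cdot)+\partial_1(\zeta f_X/m_1)\,\bar H_\sigma(m,\cdot).$$
The last term has $N$-norm $O(\sigma^{-1})$ and vanishes outside a set of $x$ of measure $O(\sigma)$. Since $\zeta^2\le\zeta$, formula (3) gives
$$\sigma^3V_2\le\frac{\mathcal E_1(v_0,\Omega)}{p_\zeta(z^*)g''(z^*)^2}+o(1).$$
As $\zeta\uparrow1_{\mathcal A}$ we have $p_\zeta\uparrow p$ almost everywhere. It remains to optimize over $z^*$. □

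We shall approximate the $N(0,c)$ density $\mathsf n_c$ within $\mathcal B$. Let $\zeta$ be a smooth even cutoff equal to one near zero, and define $\Omega^{(r)}\in\mathcal B$ by
$$(\Omega^{(r)})''(z)\propto(z^2-c_r)\,\zeta(z/r)\,\mathsf n_c(z),\tag{9}$$
where $c_r$ makes the integral of the right hand side zero. As $r\to\infty$, we have $c_r\to c$, and $\Omega^{(r)}$ and its derivative converge pointwise to $\mathsf n_c$ and $\mathsf n_c'$. Both are dominated by a multiple of $(1+|z|)\mathsf n_c(z)$.

**Proof of Theorem 4.2.** (i) Let $B_t$ be the triangular density with knots $t,z_0,z_1$. The remainder formula for linear interpolation reads
$$\eta^\circ(t)=\tfrac12(t-z_0)(t-z_1)\int B_t\,\eta''.$$
Since $g''>0$, it follows from (2) that $\Omega$ is a positive mixture of the $B_t$, $t\in\mathcal Z_0$. Its total mass is at least $1/\|g''\|_\infty$.

Fix a small $\delta>0$. Every such $B_t$ gives mass at least $\delta^2/|\mathcal Z_0|^2$ to each of $(-\infty,z_0+\delta]$ and $[z_1-\delta,\infty)$. For every $x$, one of these half-lines is at distance at least $\rho-\delta$ from $m(x)$. By the Cauchy–Schwarz inequality,
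$$Q(m(x))^2\ge c_\delta/P(|\varepsilon|\ge\rho-\delta),$$
with $c_\delta>0$ free of $\sigma$ and of the weights. Since $\int v^2/f_X\ge1$, (8) gives $\liminf2\sigma^2\log V_1^*\ge(\rho-\delta)^2$.

Conversely, fix $\omega$ supported in $[z_0,z_1]$, and fix $v$ supported where $\max(m-z_0,z_1-m)<\rho+\delta$. This is possible because $\mathcal A$ is dense. Then $\partial_1H$ is bounded, does not depend on $\sigma$, and vanishes for $|e|>\rho+\delta$. Lemma A.1(i) gives $V_1\le C\sigma e^{(\rho+\delta)^2/2\sigma^2}$. Let $\delta\to0$.

(ii) Lemma A.2(iii) gives the upper bound for the limit. For the lower bound, take a sequence $\sigma\to0$ and weights for which $\sigma^3V_2$ is bounded. Write the Peano kernel as $\Omega/D$, with $\Omega\in\mathcal B$ and $D=\int\Omega g''$, and form $\bar H$ from $\Omega$ and the density $v_0$ of Lemma A.2(i). By that lemma and Lemma A.1,
$$\int\|\bar H(t,\cdot)\|^2dt\le2\sigma^2\|p\|_\infty D^2V_2=O(\sigma^{-1}).\tag{10}$$

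Let $A_1$ and $A_2$ be independent with densities $v_0$ and $\Omega$. Then $\bar H$ is the density of $(A_1,A_2-A_1)$. By (10) and the Cauchy–Schwarz inequality, for every $\delta>0$,
$$P(|A_2-A_1|>\delta)^2\le C\sigma^{-1}P(|\varepsilon|>\delta)\to0 .$$
Along a subsequence, $(A_1,A_2)$ converges in law to a pair of independent and equal variables, hence to a constant $(z^*,z^*)$. In particular $D\to g''(z^*)$.

Let $0\le\zeta\le1$ be smooth, equal to one near $z^*$ and supported within distance $\delta$ of $z^*$. Scaling, the triangle inequality, Lemma A.2(i) and (10) give
$$\kappa^{1/2}\sigma^{-3/2}\int\zeta v_0\le\mathcal E_\sigma(\zeta v_0,\Omega)^{1/2}\le\Big(D^2V_2\operatorname*{ess\,sup}_{|t-z^*|\le\delta}p(t)\Big)^{1/2}+O(\sigma^{-1/2}).$$
Here $\int\zeta v_0\to1$. Letting $\sigma\to0$ and then $\delta\to0$ proves the limit.

To bound $\kappa$ from below, take $\sigma=1$. For a probability density $\Omega$ we have $Q\ge1$, so that $Q(t)^2\ge e^{(t-t^*)^2/2}$ as in the proof of Theorem 4.1. Hence
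$$\mathcal E_1\ge\tfrac12\int v_0^2Q^2\ge\frac1{2\int Q^{-2}}\ge\frac1{2\sqrt{2\pi}} .$$

To bound $\kappa$ from above, approximate $v_0=\Omega=\mathsf n_{0.8}$ by a cutoff and by (9). In the limit, $\bar H(t,e)=\mathsf n_{1.6}(e)\,\mathsf n_{0.4}(t+e/2)$. We have $\int\mathsf n_{1.6}^2/\mathsf n_1=5/4$ and $\int(\mathsf n_c')^2=c^{-3/2}/(4\sqrt\pi)$. Dominated convergence and Lemma A.1(i) yield
$$\kappa\le\frac{\frac54\,(0.4)^{-3/2}-\frac12\,(0.8)^{-3/2}}{4\sqrt\pi}<\frac{4.2424}{4\sqrt\pi}<\frac3{2\sqrt{2\pi}} .$$

(iii) Given $t$, let $t'$ be the nearest point of $\mathcal Z_0$. Choose a unit vector $c$ such that the derivatives of $c^tg''$ of orders $0,\dots,k-2$ vanish at $t'$. Then $|c^tg''(z)|\le C|z-t|^{k-1}$ on $\mathcal Z_0$, so $c^tJ(t)c\le C\sigma^{2k-2}$. Since $\|f_Z\|_\infty\le\|p\|_\infty$, Theorem 4.1 gives the lower bound.

For the upper bound, let $z^*=m(x^*)$ and $\omega=1_{[z^*-\sigma,z^*+\sigma]}$. The Wronskian condition allows a fixed linear change of parameter after which, up to affine terms,
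$$g_i(z^*+\sigma t)=\sigma^{i+1}\{t^{i+1}+o(1)\},\qquad|t|\le1,\quad i\le k .$$
By (2), the functions $\Omega_i''$ belong to the basis dual to $(1,z,g_1,\dots,g_k)$ in $L_2(\omega)$. The Gram matrix of $1,t,\dots,t^{k+1}$ on $[-1,1]$ is invertible, so $\Omega_i''=O(\sigma^{-i-2})$. Hence $\Omega_i'=O(\sigma^{-i-1})$ and $\Omega_i=O(\sigma^{-i})$.

Take $v$ as in Lemma A.2(iii). By (7), $\partial_1H=O(\sigma^{-k-2})$. It is supported where $|e|=O(\sigma)$ and $x$ lies in a set of measure $O(\sigma)$, and there $1/f=O(\sigma)$. Lemma A.1(i) gives $V_2=O(\sigma^{-2k-4}\sigma^3)$. □

**Proof of Theorem 4.3.** For $0<\alpha\le3$, let
$$\tau_\alpha=\sup_e|e|^{\alpha+1}f(e)\{1+(ef'(e)/f(e))^2\}.$$
This is a finite multiple of $\sigma^\alpha$, with $\alpha=3$ in case (i) and $\alpha=\min(\nu,3)$ in case (ii).

Let $\Psi$ be the centered primitive of $dG/f$. For almost every $e>0$,
$$G(e)=f(e)\Psi(e)+\int_e^\infty f'\Psi ,$$
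and a symmetric identity holds for $e<0$. Hardy's inequality (Hardy et al., 1952, Theorem 330) states that, in $L_2(0,\infty)$ and for $r>-1/2$, the norm of $e^r\int_e^\infty\phi$ is at most $2/(2r+1)$ times that of $e^{r+1}\phi$. With $r=(\alpha+1)/2$ we obtain
$$\int|e|^{\alpha+1}G^2\le4\tau_\alpha N(G)^2 .$$
Since $\bar H$ vanishes for $|e|>|\mathcal Z_0|$, Lemma A.2(i) gives, for $j=1,2$,
$$V_j\ge\frac{|\mathcal Z_0|^{\alpha-3}}{4\tau_\alpha\|p\|_\infty}\iint e^4(\partial_t\bar H)^2\,dt\,de .\tag{11}$$

We now use the product form of $\bar H$. Let $A_1$ and $A_2$ be independent, with densities proportional to $v_0^2$ and $\Omega^2$ and standard deviations $s_1$ and $s_2$. Put $M=\int v_0^2\int\Omega^2$ and $c=E(A_1+A_2)$. Then $\bar H^2/M$ is the density of $(A_1,A_2-A_1)$, and both $A_2-A_1$ and $A_1+A_2$ have variance $s_1^2+s_2^2$. Integration by parts in $t$ and the Cauchy–Schwarz inequality give
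$$M(s_1^2+s_2^2)\le\iint e^2\bar H^2=-\iint(2t+e-c)\bar H\cdot e^2\partial_t\bar H\le\Big\{M(s_1^2+s_2^2)\iint e^4(\partial_t\bar H)^2\Big\}^{1/2}.$$
So the double integral in (11) is at least $2Ms_1s_2$.

The Cauchy–Schwarz inequality with the weight $s_1^2+(t-EA_1)^2$ gives $(\int|v_0|)^2\le2\pi s_1\int v_0^2$, which is the inequality of Carlson (1934). The same holds for $\Omega$. As $\int v_0=1$ and $\int|\Omega|\ge1/\|g''\|_\infty$, we conclude that
$$V_j^*\ge\frac{|\mathcal Z_0|^{\alpha-3}}{8\pi^2\,\tau_\alpha\,\|p\|_\infty\|g''\|_\infty^2}.$$
This proves the lower bounds.

Lemma A.2(iii) gives $V_2^*=O(\sigma^{-3})$ for every $f_1$. For Student errors we may instead keep $v$ and $\omega$ fixed. The measure $d(\partial_1H(x,\cdot))$ then has a bounded density and bounded support, while $1/f(e)\le C\sigma^{-\nu}(\sigma+|e|)^{\nu+1}$. Bounding the variance in $N$ by the second moment of the primitive that vanishes at zero, we get
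$$V_2\le C\sigma^{-2\nu}E\{\sigma+\min(|\varepsilon|,|\mathcal Z_0|)\}^{2\nu+4}=O(\sigma^{-\nu}).\qquad\square$$

**Proof of Theorem 4.4.** Take $\Omega^{(r)}$ from (9) with $c=1$. With $t=(z-m(x))/\sigma$, choose $w$ such that
$$\omega_x(z)=\frac{\zeta(t/r)\,\mathsf n_1(t)}{g\big[m(x)-\sigma\sqrt{c_r},\,m(x)+\sigma\sqrt{c_r},\,z\big]} .$$
As in Lemma A.2(ii), $\omega_xg_x^\perp$ is a constant multiple of $(\Omega^{(r)})''(t)$. Proposition 3.1 therefore applies, and $H(x,e)$ is a constant multiple of $a(x)\sigma^{-1}\Omega^{(r)}(e/\sigma)$, where $a=v/m_1$. Writing $N_1$ for $N$ at $\sigma=1$, we obtain
$$V_3=N_1(\Omega^{(r)})^2\int\frac{(\partial_1a)^2}{f_X}\Big/\Big\{\int a\,m_1\int\Omega^{(r)}(t)\,g''(m+\sigma t)\,dt\,dx\Big\}^2 .$$
For fixed $v$ and $r$, this has a finite limit as $\sigma\to0$, which proves (i).

For normal errors, let $r\to\infty$. By Lemma A.1(i), $N_1(\Omega^{(r)})^2\to1/2$. Hence
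$$V_3\to\frac{\int(\partial_1a)^2/f_X}{2\,(\int a\,\partial_1\beta_0)^2}.$$
This ratio does not depend on the normalization of $a$. Let $\bar\beta(x_{-1})=E[\beta_0(X)\mid X_{-1}=x_{-1}]$, and put
$$a^*(x)=\int_{x_1}^1\{\beta_0(t,x_{-1})-\bar\beta(x_{-1})\}f_X(t,x_{-1})\,dt .$$
This function vanishes at $x_1=0$ and $x_1=1$. It is nonnegative, because $m_1>0$ and $g''>0$ make $\beta_0$ increasing in $x_1$. Moreover,
$$\int(\partial_1a^*)^2/f_X=\int a^*\partial_1\beta_0=E\operatorname{Var}(\beta_0(X)\mid X_{-1}).$$
Multiplying $a^*$ by cutoffs near the boundary gives admissible functions $a$ such that $a\to a^*$ and $\partial_1a\to\partial_1a^*$ boundedly almost everywhere. This proves the first claim of (ii). The other two follow from (4), since $I=2\operatorname{Var}\beta_0(X)$ when $g$ is quadratic. □
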